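# Implicit variables in bilevel optimization: when artificial stationary points are unavoidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reformulating an optimization problem with implicit variables tends to create artificial M-stationary points. We ask whether a better choice of these variables always removes this defect. We admit any number of them, arbitrary continuously differentiable data, and any combination of standard, complementarity, vanishing, switching, cardinality, and polyhedral equilibrium constraints. For cardinality and vanishing constraints, the answer is positive. For bilevel problems with a nondegenerate convex lower level, we prove that it is positive locally if and only if the polytope of lower-level multipliers is combinatorially a product of simplices. Otherwise, every reformulation has artificial asymptotically M-stationary points, has artificial M-stationary points if it satisfies Abadie's condition, and requires stronger constraint qualifications. The obstruction is a mapping degree. It occurs for open sets of linear lower-level problems, and already when the follower computes the median of three numbers by linear programming.

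**MSC:** 49J53, 90C30, 90C33, 52B11

## 1 Introduction

Many nonsmooth feasible sets are projections of sets with a simple description. In the notation of Mehlitz [13], one is interested in

$$\min_z\{f(z)\mid z\in M\cap\operatorname{dom}K\}\tag{P}$$

for a continuously differentiable $f\colon\mathbb R^n\to\mathbb R$, a closed set $M$, and a mapping $K\colon\mathbb R^n\rightrightarrows\mathbb R^m$ with closed graph, but one solves

$$\min_{z,\lambda}\{f(z)\mid z\in M,\ (z,\lambda)\in\operatorname{gph}K\}.\tag{Q}$$

The vector $\lambda$ is called an *implicit variable*. By [3, 13], passing from (P) to (Q) may create artificial stationary points and may call for stronger constraint qualifications. Mordukhovich (M-) stationarity stands out in this comparison. In [13], Bouligand and strong stationarity are carried back to (P) under assumptions on $K$. No such result is obtained for M-stationarity, although this is the property that algorithms tend to deliver.

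These findings concern a given mapping $K$. A modeler, however, is only given the set $X=\operatorname{dom}K$. This raises the following question.

> *Can $K$ always be chosen, in terms of the usual types of constraints, such that (Q) has no artificial M-stationary points?*

Let us illustrate the answer. A leader picks $x\in\mathbb R^3$, and a follower computes the median of its entries by solving

$$\min_{y,t}\{t_1+t_2+t_3\mid -t_i\le x_i-y\le t_i\ (i=1,2,3)\}.\tag{1.1}$$

Let $X\subset\mathbb R^7$ be the graph of the solution mapping, which is single-valued and piecewise linear. If $a\ne0$ and $a_1+a_2+a_3=0$, then the objective $a^\top t$ has no M-stationary point on $X$. We will see that, for *every* reformulation of $X$ satisfying Abadie's condition and *every* $\lambda\in K(0)$, the point $(0,\lambda)$ is M-stationary for one of these objectives.

The reason is that the multipliers of (1.1) at the origin form a hexagon. Our main result, Theorem 5.6, shows for nondegenerate convex lower levels that artificial points can be avoided precisely when all two-dimensional faces of the multiplier polytope are triangles or quadrilaterals. It rests on a general obstruction, Theorem 4.1, which needs no constraint qualification. The other two example classes of [13], cardinality and vanishing constraints, can be repaired.

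We now comment on related work. The Karush–Kuhn–Tucker (KKT) reformulation of a bilevel problem has artificial local minimizers [6]. Its stationarity and qualification conditions are compared with multiplier-free ones in [2, 8]. The effect of a given smooth parametrization on minimizers and critical points is characterized in [10]. We know of no published result on M-stationarity that covers all reformulations.

The closest relatives of Theorem 4.1 come from stability theory. Coherently oriented polyhedral normal maps are injective [14]. Moreover, the Aubin property implies strong regularity for variational inequalities over polyhedra [7]. Ma and Sun [11] extended the latter result to $C^2$-cone reducible sets by showing that a certain index equals $\pm1$. General open piecewise linear maps need not be injective, the classical counterexample being the doubling of angles, see [16]. We borrow this contrast. However, the cited results concern square, metrically regular systems, while a reformulation need be neither. Our proof therefore takes a different route and uses flows. The combinatorial description of products of simplices that we need is due to Wiemeler [17], see also [18].

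Section 2 collects preliminaries, and Section 3 specifies the reformulations under consideration. The obstruction is proven in Section 4 and applied in Section 5. Section 6 concludes.

## 2 Notation and preliminaries

### 2.1 Variational analysis

We write $\mathtt e$ for the all-ones vector, $\mathtt e_i$ for the unit vectors, $\bullet$ for the entrywise product, and $C^\circ$ for the polar of a cone $C$. The tangent, regular normal, and limiting normal cones to a set $D$ are $T_D$, $\widehat N_D$, and $N_D$, see [15].

A set is *polyhedral* if it is a finite union of convex polyhedra. Such a set $D$ coincides around $\bar y\in D$ with $\bar y+T$, where $T:=T_D(\bar y)$. The cone

$$N_D(\bar y)=N_T(0)=\bigcup_{v\in T}\widehat N_T(v)\tag{2.1}$$

is polyhedral and contains $N_D(y)$ for all $y\in D$ near $\bar y$. Furthermore, $u\in\widehat N_T(v)$ holds if and only if $v$ locally maximizes $u^\top(\cdot)$ on $T$. For the complementarity set $L:=\{(a,b)\in\mathbb R^2_+\mid ab=0\}$, we have

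$$N_L(a,b)=\{(\alpha,\beta)\mid \alpha a=\beta b=0,\text{ and }\alpha\beta=0\text{ or }\alpha,\beta<0\}.$$

### 2.2 Preliminary results

We use Brouwer's degree. Let $\rho\colon\mathbb R^r\to\mathbb R^r$ be continuous and positively homogeneous with $\rho^{-1}(0)=\{0\}$. By $\deg\rho$ we denote its degree on the unit ball at $0$. The product formula [5, Theorem 5.1] yields the following.

**Lemma 2.1.** *Let $\Omega\subset\mathbb R^r\times\mathbb R^l$ be open and bounded, and let $F\colon\overline\Omega\to\mathbb R^r\times\mathbb R^l$ be continuous without zeros on $\partial\Omega$. Then*
$$\deg((\rho\times\mathrm{id})\circ F,\Omega,0)=\deg\rho\cdot\deg(F,\Omega,0).$$

A $d$-dimensional polytope is *simple* if each vertex lies on exactly $d$ facets. The next result follows from [17, Proposition 4.5], see [18, Theorem 2.1]. It is trivial for $d\le2$, where a point counts as a simplex.

**Lemma 2.2.** *A simple polytope is combinatorially equivalent to a product of simplices if and only if each of its two-dimensional faces has at most four edges.*

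## 3 Reformulations and their multipliers

Our question is void unless the form of $K$ is restricted, since one could take $\operatorname{gph}K=X\times\{0\}$. We consider

$$K(z)=\{\lambda\in\mathbb R^m\mid\Phi(z,\lambda)\in D\},\tag{3.1}$$

where $\Phi\colon\mathbb R^{n+m}\to\mathbb R^q$ is continuously differentiable and $D$ encodes the types of constraints. The following definition isolates what the customary types have in common.

**Definition 3.1.** A polyhedral set $D\subset\mathbb R^q$ is *admissible at* $\bar y\in D$ if there are a continuous map $\psi\colon\mathbb R^q\to\mathbb R^l$ and convex polyhedral cones $C_S\subset\mathbb R^q$, $S\subset\{1,\dots,l\}$, such that

1. $C_S^\circ\subset N_D(\bar y)$ for all $S$, and
2. $v\in\sum_{S\in\mathcal S(v)}C_S$ implies $v\in T_D(\bar y)$, where
$$\mathcal S(v):=\bigl\{S\bigm|\{j\mid\psi_j(v)>0\}\subset S\subset\{j\mid\psi_j(v)\ge0\}\bigr\}.$$

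It is *admissible* if this holds at each of its points.

For $L$ at the origin, one may take $\psi(v)=-v_1$, $C_\emptyset=\mathbb R\times\{0\}$, and $C_{\{1\}}=\mathbb R^2_+$.

**Lemma 3.2.** *The following sets are admissible:*

(a) *convex polyhedra, $\mathbb R^q_{\le\kappa}:=\{y\mid\|y\|_0\le\kappa\}$, and $\{y\mid\min_iy_i\le0\}$;*

(b) *all polyhedral subsets of $\mathbb R^2$;*

(c) *the graph of the normal cone mapping of a convex polyhedron;*

(d) *Cartesian products of admissible sets.*

*Proof.* Fix $\bar y\in D$ and put $T:=T_D(\bar y)$.

(a) It suffices to find one convex polyhedral cone $C\subset T$ with $C^\circ\subset N_D(\bar y)$ and to set $C_S:=C$ for all $S$. If $T$ is convex, take $C=T$. Otherwise, take a $\kappa$-dimensional coordinate subspace containing $\bar y$ for the second set, and a half-space $\{v\mid v_i\le0\}$ with $\bar y_i=0$ for the third.

(b) We may assume that $T$ is nonconvex. Its complement consists of open sectors $O_1,\dots,O_l$. If the angle of $O_j$ exceeds $\pi$, put $C_{\{j\}}:=\mathbb R^2\setminus O_j$. This convex cone contains $T$, so its polar lies in $\widehat N_T(0)$. Otherwise, choose a boundary ray of $O_j$, and let $C_{\{j\}}$ be the closed half-plane that has this ray in its boundary and misses $O_j$. Its polar lies in $\widehat N_T(v)$ for each $v\ne0$ on the ray. For all other $S$, put $C_S:=\mathbb R^2$.

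With $d_j:=\operatorname{dist}(\cdot,\mathbb R^2\setminus O_j)$, set $\psi_j:=2d_j-\sum_id_i$. If $v\in O_j$, then $\mathcal S(v)=\{\{j\}\}$ and $v\notin C_{\{j\}}$. This proves property 2.

(c) By the reduction lemma of [7], $T=\operatorname{gph}N_E$ for a cone $E=\{x\mid r_j^\top x\le0\ (j=1,\dots,l)\}$. Put
$$F_S:=\{x\in E\mid r_j^\top x=0\ (j\in S)\},\qquad E_S:=E-F_S,\qquad C_S:=E_S\times E_S^\circ,$$
and $\psi_j(x,x^*):=r_j^\top x$. Note that $E_S^\circ=E^\circ\cap F_S^\perp$. Around a relative interior point $x$ of $F_S$, the set $E$ coincides with $x+E_S$. Hence $T$ is contained in $(x,0)+C_S$ around $(x,0)$, and (2.1) gives property 1.

Now let $v=(x,x^*)\in\sum_{S\in\mathcal S(v)}C_S$. If $r_j^\top x>0$, then $j\in S$ and thus $r_j\in E_S^\circ$ for all $S\in\mathcal S(v)$. This gives the contradiction $r_j^\top x\le0$. Hence $x\in E$, and then $x\in F_S$ for all $S\in\mathcal S(v)$. It follows that $x^*\in E^\circ$ and $x^*\perp x$, so $v\in T$.

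(d) Concatenate the maps $\psi$ and take products of the cones. ∎

**Definition 3.3.** Let $X\subset\mathbb R^n$ be locally closed around $\bar z\in X$. A *reformulation of $X$ around $\bar z$* is a mapping (3.1) with admissible $D$ such that $\operatorname{dom}K$ and $X$ coincide near $\bar z$. It is a *complementarity reformulation* if $D$ is a product of intervals and copies of $L$.

By Lemma 3.2, this covers nonlinear programs as well as complementarity, vanishing, switching, or-, cardinality, binary, and polyhedral equilibrium constraints. The numbers $m$ and $q$ are arbitrary, and no semicontinuity or boundedness of $K$ is assumed.

For $w=(z,\lambda)\in\operatorname{gph}K$, define

$$\begin{aligned}
\mathcal N(w)&:=\{\zeta\mid\exists u\in N_D(\Phi(w))\colon\ \Phi'(w)^\top u=(\zeta,0)\},\\
\mathcal N^{\rm a}(w)&:=\{\zeta\mid\exists w_k\to w\ \exists u_k\in N_D(\Phi(w))\colon\ \Phi'(w_k)^\top u_k\to(\zeta,0)\}.
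\end{aligned}$$

The M-stationarity system of (Q) reads $-\nabla f(z)\in N_M(z)+\mathcal N(w)$. This is the multiplier form of explicit M-stationarity with respect to $\lambda$ from [13], and the two agree if $\Phi'(w)$ is surjective. Implicit M-stationarity for (P) reads $-\nabla f(z)\in N_M(z)+N_X(z)$. The former implies the latter for all $f$ and $M$ if and only if $\mathcal N(w)\subset N_X(z)$.

Without a constraint qualification, M-stationarity is not necessary for optimality in (Q). Its asymptotic version from [12, Definition 3.1] always is, and it is what augmented Lagrangian methods produce [9]. For $M=\mathbb R^n$ and polyhedral $D$, it reads $-\nabla f(z)\in\mathcal N^{\rm a}(w)$.

*Abadie's condition* at $w$ demands $T_{\operatorname{gph}K}(w)=\{\xi\mid\Phi'(w)\xi\in T_D(\Phi(w))\}$. It holds if $\Phi$ is affine and, more generally, under metric subregularity. We also compare the no nonzero abnormal multiplier conditions of (P) and (Q):

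$$N_X(z)\cap(-N_M(z))=\{0\},\tag{3.2}$$

$$u\in N_D(\Phi(w)),\quad\Phi'(w)^\top u\in(-N_M(z))\times\{0\}\quad\Longrightarrow\quad u=0.\tag{3.3}$$

**Lemma 3.4.** *If $\Phi$ is affine, or if (3.3) holds for some $M$, then $\mathcal N^{\rm a}(w)=\mathcal N(w)$.*

*Proof.* In the first case, use that linear images of polyhedral sets are closed. In the second case, the $u_k$ are bounded, since otherwise an accumulation point of $u_k/\|u_k\|$ would violate (3.3). ∎

## 4 A degree obstruction

**Theorem 4.1.** *Let $X$ be locally closed around $\bar z\in X$, and let $P,R\colon\mathbb R^n\to\mathbb R^r$ be continuously differentiable with $P(\bar z)=R(\bar z)=0$. Assume that*
$$R(z)=\rho(P(z))\qquad\text{for all }z\in X\text{ near }\bar z,$$
*where $\rho$ is as in Section 2.2 and $|\deg\rho|\ne1$. Then the following assertions hold for each reformulation $K$ of $X$ around $\bar z$ and each $\bar w=(\bar z,\bar\lambda)\in\operatorname{gph}K$.*

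(a) *There is $\eta\ne0$ with $R'(\bar z)^\top\eta\in\mathcal N^{\rm a}(\bar w)$.*

(b) *Under Abadie's condition at $\bar w$, there is $\eta\ne0$ with $R'(\bar z)^\top\eta\in\mathcal N(\bar w)$.*

(c) *If $R'(\bar z)$ is surjective, then (3.3) fails at $\bar w$ for $M:=\bar z+\ker R'(\bar z)$.*

The idea is as follows. If (a) fails, one can increase $\eta^\top R$ while moving $\Phi$ approximately within any of the convex cones $C_S$. We mix these motions and let a variational inequality choose the weights, so that the end point is nearly feasible. This provides a right inverse of $\rho$ in the sense of degree theory.

*Proof.* We regard $P$ and $R$ as functions of $w=(z,\lambda)$. Put $\bar y:=\Phi(\bar w)$ and $T:=T_D(\bar y)$, fix $\psi$ and $C_S$ as in Definition 3.1, and let $\mathbb S$ be the unit sphere in $\mathbb R^r$.

Suppose that (a) fails. By compactness of $\mathbb S$, there are $\delta>0$ and a closed ball $\mathbb B$ of radius $\tau>0$ around $\bar w$ such that

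$$\|R'(w)^\top\eta-\Phi'(w)^\top u\|\ge2\delta\qquad(w\in\mathbb B,\ \eta\in\mathbb S,\ u\in N_D(\bar y)).\tag{4.1}$$

After shrinking $\tau$, we also have

$$w\in\mathbb B,\quad\Phi(w)-\bar y\in T\quad\Longrightarrow\quad R(w)=\rho(P(w)).\tag{4.2}$$

*Step 1: vector fields.* Fix $S$ and $(w,\eta)\in\mathbb B\times\mathbb S$. The convex cone $\{\xi\mid\Phi'(w)\xi\in C_S\}$ has the polar $\Phi'(w)^\top C_S^\circ$. By property 1, (4.1), and Moreau's decomposition, the projection of $R'(w)^\top\eta$ onto this cone has norm at least $2\delta$. Normalizing it gives a unit vector $\xi$ with $\Phi'(w)\xi\in C_S$ and $\eta^\top R'(w)\xi\ge2\delta$.

Let $\varepsilon>0$. The conditions

$$\operatorname{dist}(\Phi'(w)\xi,C_S)<\varepsilon,\qquad\eta^\top R'(w)\xi>\delta\tag{4.3}$$

are open in $(w,\eta)$ and convex in $\xi$. A partition of unity thus yields a smooth, compactly supported map $\xi_S^\varepsilon\colon\mathbb R^{n+m}\times\mathbb R^r\to\mathbb R^{n+m}$ with $\|\xi_S^\varepsilon\|\le1$ whose values satisfy (4.3) on $\mathbb B\times\mathbb S$.

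*Step 2: flows.* For $\theta\in\Theta:=[0,1]^l$, the weights $\omega_S(\theta):=\prod_{j\in S}\theta_j\prod_{j\notin S}(1-\theta_j)$ are nonnegative and sum to one. For $(\eta,\theta)\in\mathbb R^r\times\Theta$, solve

$$\dot w(t)=\sum_S\omega_S(\theta)\,\xi_S^\varepsilon(w(t),\eta),\qquad w(0)=\bar w.$$

The solution stays in $\mathbb B$ for $0\le t\le\tau$. Hence $w_\varepsilon(\eta,\theta):=w(\tau)$ and $v_\varepsilon(\eta,\theta):=\Phi(w(\tau))-\bar y$ are bounded, and they are continuous in $(\eta,\theta)$. The distance to a convex cone is sublinear. Integrating (4.3) therefore gives, for $\eta\in\mathbb S$,

$$\eta^\top R(w_\varepsilon(\eta,\theta))\ge\delta\tau,\qquad\operatorname{dist}\Bigl(v_\varepsilon(\eta,\theta),\sum_{S\colon\omega_S(\theta)>0}C_S\Bigr)\le\varepsilon\tau.\tag{4.4}$$

*Step 3: choice of $\varepsilon$.* We claim that, for some $\varepsilon>0$,

$$\eta\in\mathbb S,\quad\psi(v_\varepsilon(\eta,\theta))\in N_\Theta(\theta)\quad\Longrightarrow\quad\eta^\top\rho\bigl(P(w_\varepsilon(\eta,\theta))\bigr)>0.\tag{4.5}$$

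Otherwise, there are counterexamples $(\eta_k,\theta_k)$ for $\varepsilon_k\downarrow0$, with associated points $w_k$ and $v_k$. We may assume that $\eta_k\to\eta$, $w_k\to w\in\mathbb B$, and $v_k\to v=\Phi(w)-\bar y$.

If $\psi_j(v)>0$, the normal cone inclusion forces $\theta_{k,j}=1$ for large $k$. If $\psi_j(v)<0$, it forces $\theta_{k,j}=0$. Thus, for large $k$, $\omega_S(\theta_k)>0$ implies $S\in\mathcal S(v)$. By (4.4), $v$ lies in the closed cone $\sum_{S\in\mathcal S(v)}C_S$, so $v\in T$ by property 2. Now (4.2) and (4.4) give
$$\eta^\top\rho(P(w))=\eta^\top R(w)\ge\delta\tau.$$
This contradicts $\eta_k^\top\rho(P(w_k))\le0$.

*Step 4: degree.* Fix $\varepsilon$ as in (4.5), and let $\Pi$ be the projection onto $\Theta$. Define $F=(F_1,F_2)$ on $\mathbb R^r\times\mathbb R^l$ by

$$F_1(\eta,\vartheta):=P(w_\varepsilon(\eta,\Pi\vartheta)),\qquad F_2(\eta,\vartheta):=\vartheta-\Pi\vartheta-\psi(v_\varepsilon(\eta,\Pi\vartheta)).$$

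Choose $\gamma>\sup\|F_2(\eta,\vartheta)-\vartheta\|$ and put $\Omega:=\{(\eta,\vartheta)\mid\|\eta\|<1,\ \|\vartheta\|<\gamma\}$. For $t\in[0,1]$, consider the homotopies

$$\bigl((1-t)\rho(F_1)+t\eta,\ F_2\bigr)\qquad\text{and}\qquad\bigl(\eta,\ (1-t)F_2+t\vartheta\bigr).$$

If $\|\vartheta\|=\gamma$, their second components do not vanish. If $\|\eta\|=1$, the second homotopy clearly does not vanish. Neither does the first, because $F_2=0$ implies the premise of (4.5) for $\theta=\Pi\vartheta$, so that its first component has a positive inner product with $\eta$.

Hence $F$ has no zero on $\partial\Omega$, and $(\rho\times\mathrm{id})\circ F$ has degree one. Lemma 2.1 gives $1=\deg\rho\cdot\deg(F,\Omega,0)$, which contradicts $|\deg\rho|\ne1$. This proves (a).

(b) The argument above used only that $D$ is admissible at $\bar y$ and that $R=\rho\circ P$ on $\operatorname{gph}K$ near $\bar w$. Let $\Phi'(\bar w)\xi\in T$. By Abadie's condition, $\bar w+t_k\xi_k\in\operatorname{gph}K$ for some $t_k\downarrow0$ and $\xi_k\to\xi$. Homogeneity and continuity of $\rho$ yield $R'(\bar w)\xi=\rho(P'(\bar w)\xi)$. The argument therefore applies to the system $\Phi'(\bar w)\xi\in T$ at $\xi=0$, with the linear maps $P'(\bar w)$ and $R'(\bar w)$. By (2.1) and Lemma 3.4, the cone $\mathcal N^{\rm a}(0)$ of that system equals $\mathcal N(\bar w)$.

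(c) Suppose that (3.3) holds. By (a) and Lemma 3.4, there are $\eta\ne0$ and $u\in N_D(\bar y)$ with $\Phi'(\bar w)^\top u=(R'(\bar z)^\top\eta,0)\ne0$. Since $N_M(\bar z)$ is the range of $R'(\bar z)^\top$, this contradicts (3.3). ∎

**Remark 4.2.** Assertion (a) also covers additional constraints $\Upsilon(w)\in\Gamma$ with continuously differentiable $\Upsilon$ and closed convex $\Gamma$, such as semidefinite ones. Write them as $\operatorname{dist}^2(\Upsilon(w),\Gamma)\le0$. The gradient of the squared distance is normal to $\Gamma$ at the projected point. Hence asymptotic M-stationarity for this form implies the same for the original form.

## 5 Consequences for the example problems

### 5.1 Cardinality and vanishing constraints

For cardinality constraints, a variant of the mixed-integer model in [4] answers our question.

**Proposition 5.1.** *The system*
$$z=\beta\bullet\mu,\qquad(\beta_i,1-\beta_i)\in L\ (i=1,\dots,n),\qquad\kappa-\tfrac12\le\mathtt e^\top\beta\le\kappa+\tfrac12$$
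*is a complementarity reformulation of $X=\mathbb R^n_{\le\kappa}$ with $\mathcal N^{\rm a}(w)=\mathcal N(w)\subset N_X(z)$ at all feasible points $w=(z,\beta,\mu)$.*

*Proof.* The vector $\beta$ is binary with $\kappa$ ones, so the domain is $X$. The active gradients are linearly independent, so Lemma 3.4 applies. Differentiating with respect to $\mu$ gives $\beta\bullet\zeta=0$ for $\zeta\in\mathcal N(w)$. Such a $\zeta$ is a regular normal to $X$ at all points with the same support as $\beta$, and $z$ is a limit of such points. ∎

Vanishing constraints demand $(G_i(z),H_i(z))\in V:=\{(a,b)\mid b\ge0,\ ab\le0\}$. The reformulation from [1] studied in [13] is $a\le\lambda$, $(\lambda,b)\in L$. It produces the artificial normal $(0,1)$ wherever $a<0=b$. One nonlinear term removes this defect.

**Proposition 5.2.** *With $\varphi(a):=\min(a,0)^2$, the system*
$$a-\lambda\le0,\qquad(\lambda,\ b-\lambda\varphi(a))\in L$$
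*is a complementarity reformulation of $V$ with $\mathcal N^{\rm a}(w)=\mathcal N(w)\subset N_V(a,b)$ at all feasible points $w=(a,b,\lambda)$.*

*Proof.* Feasibility implies $b\ge0$, and $b=0$ if $a>0$. Conversely, $\lambda=\max(a,0)$ is feasible for $(a,b)\in V$. The Jacobian is invertible, so $\mathcal N^{\rm a}=\mathcal N$.

Let $\gamma\ge0$ and $(\alpha,\beta)$ be the multipliers of the two constraints. Then $\alpha=\gamma+\beta\varphi(a)$ and $\zeta=(\gamma-\beta\lambda\varphi'(a),\beta)$. We distinguish three cases.

- If $a>0$, then $\alpha=\gamma=0$ and $\zeta=(0,\beta)$.
- If $a=0$, then $\zeta=(\gamma,\beta)$ with $\gamma\beta=0$ and $\beta b=0$.
- If $a<0$, then $\gamma=0$ and $\alpha=\beta a^2$. Hence either $\zeta=0$, or $\lambda=b=0$ and $\zeta=(0,\beta)$ with $\beta<0$.

In each case, $\zeta\in N_V(a,b)$. ∎

### 5.2 Bilevel optimization

Let $z=(z_1,z_2)\in\mathbb R^{n_1}\times\mathbb R^{n_2}=\mathbb R^n$, and let $X$ be the graph of the solution mapping of

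$$\min_{z_2}\{g(z)\mid G(z)\le0\}.$$

Here $g$ and $G_1,\dots,G_{m_0}$ are continuously differentiable and convex in $z_2$. Fix $\bar z\in X$, put $I:=\{i\mid G_i(\bar z)=0\}$, and let

$$\Lambda:=\Bigl\{\mu\in\mathbb R^I_+\Bigm|\nabla_{z_2}g(\bar z)+\sum_{i\in I}\mu_i\nabla_{z_2}G_i(\bar z)=0\Bigr\}.$$

**Assumption 5.3.**

- (A1) Slater's condition holds for the parameter $\bar z_1$.
- (A2) The full gradients $\nabla G_i(\bar z)\in\mathbb R^n$, $i\in I$, are linearly independent.
- (A3) For each $\mu\in\Lambda$, the vectors $\nabla_{z_2}G_i(\bar z)$ with $\mu_i>0$ span $\mathbb R^{n_2}$.

Condition (A1) is the standing assumption of [13]. Condition (A2) involves both variables and allows for multiple multipliers, and (A3) is dual nondegeneracy. For the linear problem

$$\min_{z_2}\{c^\top z_2\mid Az_1+Bz_2\le b\},\tag{5.1}$$

(A2) and (A3) hold at all points of $X$ if no minor of $[A\ B\ b]$ or $[B^\top\ c]$ vanishes. They are thus generic.

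For $J\subset I$, let $\Lambda_J:=\{\mu\in\Lambda\mid\mu_J=0\}$. Define
$$\Delta:=\{J\mid\Lambda_J\ne\emptyset\},\qquad X_\Delta:=\{s\in\mathbb R_+^I\mid\operatorname{supp}s\in\Delta\},\qquad s(z):=-G_I(z).$$

**Lemma 5.4.** *Let Assumption 5.3 hold.*

(a) *$\Lambda$ is a simple polytope of dimension $d:=|I|-n_2$. The map $J\mapsto\Lambda_J$ is an inclusion-reversing bijection from $\Delta$ onto its nonempty faces, and $\dim\Lambda_J=d-|J|$.*

(b) *Small perturbations of the vectors $\nabla_{z_2}g(\bar z)$ and $\nabla_{z_2}G_i(\bar z)$ preserve $\Delta$ and (A3).*

(c) *Near $\bar z$, we have $X=s^{-1}(X_\Delta)$ and $N_X(z)=s'(z)^\top N_{X_\Delta}(s(z))$.*

*Proof.* By (A1), $\Lambda$ is nonempty, and some vector has a negative inner product with all $\nabla_{z_2}G_i(\bar z)$, $i\in I$. Hence $\Lambda$ and its small perturbations are uniformly bounded.

(a) Given $\mu\in\Lambda_J$, increase its zero entries outside $J$ slightly. By (A3), the equation can be restored by changing its positive entries. So $\Lambda_J$ contains a point that is positive outside $J$, and its dimension is $|I|-|J|-n_2$. All claims follow.

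(b) Let $\mu\in\Lambda_J$. By (A3), each slightly perturbed equation has a nonnegative solution with the same support as $\mu$. Conversely, as the perturbations tend to zero, nonnegative solutions vanishing on $J$ accumulate at points of $\Lambda_J$. Along a convergent subsequence, their supports eventually contain the support of the limit. This also shows that (A3) persists.

(c) Slater's condition persists near $\bar z_1$. Hence a point $z$ near $\bar z$ lies in $X$ if and only if $s(z)\ge0$ and some multiplier at $z$ vanishes on $\operatorname{supp}s(z)$. By (b), this means $s(z)\in X_\Delta$. The formula for $N_X$ follows from (A2) and [15, Exercise 6.7]. ∎

The next lemma handles a single simplex.

**Lemma 5.5.** *Let $l\ge2$ and $Y:=\{s\in\mathbb R^l\mid\min_is_i=0\}$. With $t_1:=s_1$, $t_l:=0$, and implicit variables $t_2,\dots,t_{l-1}$, the system*

$$(t_{j-1}-t_j,\ s_j-t_j)\in L\qquad(j=2,\dots,l)\tag{5.2}$$

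*is a reformulation of $Y$ with a bijective linear map $\Phi$. Its solutions satisfy $t_j=\min(s_1,\dots,s_j)$ and $\mathcal N(s,t)=N_Y(s)$.*

*Proof.* The $j$-th condition says that $t_j=\min(t_{j-1},s_j)$. From the values of $\Phi$, one recovers first $t_{l-1},\dots,t_1$ and then $s$, so $\Phi$ is bijective.

If $(\alpha_j,\beta_j)$ are the multipliers, then $\zeta_1=\alpha_2$, $\zeta_j=\beta_j$ for $j\ge2$, and $\alpha_{j+1}=\alpha_j+\beta_j$. Thus $\zeta\in\mathcal N(s,t)$ if and only if

$$(\zeta_1+\dots+\zeta_{j-1},\ \zeta_j)\in N_L(t_{j-1}-t_j,\ s_j-t_j)\qquad(j=2,\dots,l).\tag{5.3}$$

Let $W_j$ consist of all $\zeta\in\mathbb R^j$ that vanish wherever $s_i>t_j$ and are either nonpositive or have at most one nonzero entry. The cone $\widehat N_Y(\tilde s)$ equals $\mathbb R\mathtt e_i$ if $\tilde s_i$ is the only zero entry of $\tilde s$, and $\{\zeta\le0\mid\zeta\bullet\tilde s=0\}$ otherwise. Hence $N_Y(s)=W_l$. Since $W_1=\mathbb R$, it remains to show that $(\zeta',\zeta_j)\in W_j$ if and only if $\zeta'\in W_{j-1}$ and the $j$-th condition in (5.3) holds. This is clear for $\zeta'=0$, so let $\zeta'\ne0$.

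Suppose that $\zeta'\in W_{j-1}$ and the condition holds. Then $\mathtt e^\top\zeta'\ne0$, so $t_{j-1}=t_j$. Moreover, either $\zeta_j=0$, or $s_j=t_j$ and both $\mathtt e^\top\zeta'$ and $\zeta_j$ are negative. In the latter case, $\zeta'\le0$. Either way, $(\zeta',\zeta_j)\in W_j$.

Conversely, let $(\zeta',\zeta_j)\in W_j$. Then $s_i=t_j$ for some $i<j$, so $t_{j-1}=t_j$ and $\zeta'\in W_{j-1}$. Moreover, either $\zeta_j=0$, or $s_j=t_j$ and $(\zeta',\zeta_j)\le0$. This gives the condition. ∎

We arrive at the main result.

**Theorem 5.6.** *Under Assumption 5.3, the following statements are equivalent. All reformulations are those of $X$ around $\bar z$, and $z$ ranges over the points of $X$ in some neighborhood of $\bar z$.*

(a) *$\Lambda$ is combinatorially equivalent to a product of simplices.*

(b) *There is a complementarity reformulation, single-valued and locally Lipschitz on its domain, such that $\Phi'(w)$ is surjective and $\mathcal N^{\rm a}(w)=\mathcal N(w)=N_X(z)$ for all $z$ and $w=(z,K(z))$.*

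(c) *There is a reformulation such that each $z$ admits some $\lambda\in K(z)$ with $\mathcal N^{\rm a}(z,\lambda)\subset N_X(z)$.*

(d) *There is a reformulation such that each $z$ admits some $\lambda\in K(z)$ at which Abadie's condition and $\mathcal N(z,\lambda)\subset N_X(z)$ hold.*

(e) *There is a reformulation such that, for each $z$ and each closed $M\ni z$, condition (3.2) implies (3.3) for some $\lambda\in K(z)$.*

*Proof.* (a) ⇒ (b). The facets of a product of simplices split into groups such that a family of facets has a common point precisely when it contains no entire group. Each index $i$ with $\Lambda_{\{i\}}=\emptyset$ forms an additional group. This gives a partition $I=I_1\cup\dots\cup I_h$ with
$$X_\Delta=\Bigl\{s\Bigm|\min_{i\in I_\nu}s_i=0\ (\nu=1,\dots,h)\Bigr\}.$$
Use an equation for each singleton group and (5.2) for every other group, and substitute $s=s(z)$. By (A2), $\Phi'$ is surjective. The remaining claims follow from Lemmas 3.4, 5.4(c), and 5.5.

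(b) ⇒ (c), (d), (e). Surjectivity of $\Phi'(w)$ implies Abadie's condition, which gives (c) and (d). If $u$ satisfies the premise of (3.3), then $\Phi'(w)^\top u=(\zeta,0)$ with $\zeta\in N_X(z)\cap(-N_M(z))$. So (3.2) gives $\zeta=0$ and then $u=0$.

Now suppose that (a) fails. We refute (c), (d), and (e). By Lemma 2.2, some two-dimensional face $\Lambda_J$ has $k\ge5$ edges. After relabeling, these are $\Lambda_{J\cup\{i\}}$, $i=1,\dots,k$, in cyclic order, and we read these indices modulo $k$. The members of $\Delta$ containing $J$ are $J$, $J\cup\{i\}$, and $J\cup\{i,i+1\}$.

By (A2) and Lemma 5.4(c), there are points $\hat z\in X$ arbitrarily close to $\bar z$ with $\operatorname{supp}s(\hat z)=J$. Around $s(\hat z)$, the set $X_\Delta$ coincides with $\mathbb R^J\times Z_k\times\{0\}$, where
$$Z_k:=\bigcup_{i=1}^k\operatorname{cone}\{\mathtt e_i,\mathtt e_{i+1}\}\subset\mathbb R^k.$$

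Put $p_i:=(\cos\frac{2\pi i}k,\sin\frac{2\pi i}k)$. Let $\rho\colon\mathbb R^2\to\mathbb R^2$ be linear on each sector $\operatorname{cone}\{p_i,p_{i+1}\}$ with $\rho(p_i)=p_{2i}$. Since $4\pi/k<\pi$, each sector is mapped bijectively and with positive orientation onto a sector of twice its angle. Hence $\rho$ is open, $\rho^{-1}(0)=\{0\}$, and $\deg\rho=2$. The maps
$$P(z):=\sum_{i=1}^ks_i(z)\,p_i,\qquad R(z):=\sum_{i=1}^ks_i(z)\,p_{2i}$$
vanish at $\hat z$ and satisfy $R=\rho\circ P$ on $X$ near $\hat z$. Moreover, $R'(\hat z)$ is surjective.

The map $s\mapsto\sum_is_ip_i$ is a homeomorphism from $Z_k$ onto $\mathbb R^2$. Hence $s\mapsto\sum_is_ip_{2i}$ is open on $Z_k$. For $\eta\ne0$, the function $s\mapsto\sum_is_i\eta^\top p_{2i}$ therefore has no local maximizer on $Z_k$. By (2.1), $(\eta^\top p_{2i})_i\notin N_{Z_k}(0)$. Since $s'(\hat z)^\top$ is injective, Lemma 5.4(c) gives

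$$R'(\hat z)^\top\eta\notin N_X(\hat z)\qquad\text{for all }\eta\ne0.\tag{5.4}$$

A reformulation around $\bar z$ is also one around $\hat z$ if $\hat z$ is close enough. Thus (5.4) and Theorem 4.1(a), (b) refute (c) and (d), respectively. Finally, (5.4) is condition (3.2) for $M=\hat z+\ker R'(\hat z)$, so Theorem 4.1(c) refutes (e). ∎

The reformulation in (b) also preserves local minimizers, because $K$ is single-valued and continuous on its domain. If (a) fails, the points $\hat z$, the plane of linear objectives, and the set $M$ in the proof do not depend on the reformulation.

**Example 5.7.** Consider (1.1) at $\bar z=0$, where (A1) and (A2) are clear. The two multipliers belonging to $t_i$ sum to one. Their differences identify $\Lambda$ with the hexagon $\{v\in[-1,1]^3\mid\mathtt e^\top v=0\}$. Each such $v$ has an entry in $(-1,1)$, which gives (A3).

Opposite edges of the hexagon correspond to the two constraints of the same $t_i$, whose slacks sum to $2t_i$. Hence $\hat z=0$ and $R=2\sum_{i=1}^3t_ip_{2i}$. The functions $\eta^\top R$ with $\eta\ne0$ are exactly the objectives $a^\top t$ from Section 1. Since $X$ is a polyhedral cone, (2.1), (5.4), and Theorem 4.1(b) prove the claims made there. Furthermore, the upper-level constraint $t_1=t_2=t_3$ satisfies (3.2) at the origin, but it violates (3.3) for every reformulation and every $\lambda\in K(0)$.

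Next we determine the dimensions in which the obstruction occurs.

**Corollary 5.8.** *If $n_1\le1$, $n_2\le2$, or $m_0\le n_2+1$, then Assumption 5.3 implies all statements of Theorem 5.6. In all other dimensions, there is a nonempty open set of data $(A,B,b,c)$ for which (5.1) has a point where Assumption 5.3 holds and all these statements fail.*

*Proof.* By (A2), $d\le\min(n_1,m_0-n_2)$. A two-dimensional face $\Lambda_J$ has at most $|I|-|J|=n_2+2$ edges. Lemma 2.2 gives the first claim.

For $(n_1,n_2,m_0)=(2,3,5)$, take the vectors $p_i$ for $k=5$ and consider
$$\min_{y,t}\{t\mid p_i^\top x+p_{2i}^\top y\le t\ (i=1,\dots,5)\}$$
at the origin. Condition (A1) is clear, and (A2) holds because the constraint matrix has nonzero orthogonal columns. The multipliers are the nonnegative vectors $(\frac15+p_i^\top a)_i$ with $a\in\mathbb R^2$, and they form a pentagon. Each has at least three positive entries. Any three of the vectors $(p_{2i},-1)$ are linearly independent, so (A3) holds.

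For larger dimensions, add unused leader variables, nonnegative follower variables with unit cost, and inactive constraints. After a small perturbation of the data, (A2) provides a nearby point with the same active set. By Lemma 5.4(b), this point is lower-level optimal and its multiplier polytope is a pentagon. Assumption 5.3 persists there as well. ∎

We close with two comments on the hypotheses.

**Remark 5.9.** Abadie's condition cannot be dropped in Theorem 5.6(d). For $k\ge5$, describe $Z_k$ by $s\ge0$ and $s_is_j=0$ for distinct nonconsecutive $i,j$. Then $\mathcal N(s)=\widehat N_{Z_k}(s)$ everywhere, so there are no artificial KKT points. By Theorem 4.1(a), artificial points reappear as limits of approximate KKT points.

**Example 5.10.** Without (A3), the obstruction can occur even with unique multipliers. Take the vectors $p_i$ for $k=3$, and let the follower project $(p_i^\top x)_{i=1}^3$ onto $\mathbb R^3_+$, so that $y_i=\max(p_i^\top x,0)$. Put
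$$P(x,y):=x,\qquad R(x,y):=\sum_i(2y_i-p_i^\top x)p_i,\qquad\rho(x):=\sum_i|p_i^\top x|\,p_i.$$
Then $R=\rho\circ P$ on $X$. The map $\rho$ sends both rays orthogonal to $p_j$ onto the ray through $-p_j$, and it is linear on the six sectors in between. Hence it is open and has degree $-2$. As before, (5.4) holds at the origin, and Theorem 4.1 refutes statements (c), (d), and (e) of Theorem 5.6.

## 6 Concluding remarks

The three example classes of [13] behave differently once the implicit variables may be chosen freely. For cardinality and vanishing constraints, artificial M-stationary points are a defect of the customary models. In bilevel optimization, they can be forced by the feasible set itself, and under Assumption 5.3 the two-dimensional faces of the multiplier polytope decide whether this happens. When it does, guaranteeing M-stationarity for (P) requires more than solving the M-stationarity system of a reformulation, for instance working with $N_{X_\Delta}$ directly.

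Our classification is local and relies on (A2) and (A3). Theorem 4.1 needs neither condition, but Example 5.10 shows that a classification of degenerate lower levels must involve more than the multiplier polytope. We have also not treated reformulations with semidefinite or second-order cone complementarity constraints.
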